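# Attaining the Nominal Accuracy of Nonlinear Orthogonal Distance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal distance regression (ODR) fits a model to $n$ points having errors of size $\sigma$ in every variable. Its Jacobian suggests a covariance matrix of order $\sigma^2/n$, but for curved models a bias destroys this nominal accuracy when $n$ is large. We ask for which $n$ any estimator can attain it. We assume a regular analytic model, normal errors of known size $\sigma\to0$, and true abscissae drawn from an unknown positive continuous density on a box.

For every such model, a Newton iteration that reads the data once attains the nominal accuracy when $\log n\le c\sigma^{-2}$. No larger order is valid for all models. Our main result is that the nominal accuracy is attainable with no restriction on $n$ if and only if the true graph lies in a complex hypersurface whose volume grows at most $r^2$ times as fast as that of a hyperplane. For the Gompertz curve, which fails this test, we prove that the threshold is $\log n=\sigma^{-6}$ up to logarithmic factors. One estimator achieves all the positive results.

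> *The error bars grow slender*
> *With every point we take.*
> *The curve's own complex branches*
> *Decide if they will break.*

## 1. Introduction

Boggs, Byrd and Schnabel [BogBS85] showed that a step of nonlinear ODR costs no more, in order, than a step of ordinary least squares. They also observed that little was known about the statistical properties of the solution, and that generally valid and inexpensive inference was lacking. We take up this question in the regime they emphasized, that of accurate measurements.

Let $K\subset R^m$ be a closed box and $B\subset R^p$ a compact convex set, both with nonempty interior. Let $f(x;\beta)$ be real analytic near $K\times B$. We assume that the model is *regular*: distinct $\beta$ give distinct functions on $K$, and for each $\beta$ the $p$ functions $\partial f/\partial\beta_j$ are linearly independent. Put $d=m+1$ and $\gamma_\beta(x)=(x,f(x;\beta))$. The data are

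$$Z_i=(X_i,Y_i)=\gamma_\beta(\xi_i)+\sigma e_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $e_i$ are standard normal in $R^d$, the $\xi_i$ have an unknown positive continuous density $g$ on $K$, and all are independent. The noise level $\sigma\le1$ is known. (In [BogBS85] this letter denotes a ratio of error sizes, which we have scaled to one.) Unless stated otherwise, $n\to\infty$ through some infinite set and $\sigma=\sigma_n\to0$. We write

$$s=\sigma/\sqrt n .$$

Fix an interior point $\beta_0$ of $B$, and put $\gamma_0=\gamma_{\beta_0}$ and $\Gamma=\gamma_0(K)$. Define

$$\nu=(-\nabla_xf,1),\qquad u=\frac{\nabla_\beta f}{|\nu|^2},\qquad I=\int_K (u\,\nabla_\beta f^T)(x;\beta_0)\,g(x)\,dx .$$

The positive definite matrix $I$ is the limit of $\bar J^T\bar J/n$, where $\bar J$ is the reduced Jacobian in the undamped step (2.13) of [BogBS85]. Thus $s^2I^{-1}$ is the covariance that linearization assigns to ODR. It is also the Kanatani–Cramér–Rao bound [Kan98], [CheL04].

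We call an estimator $\hat\beta$ **nominal** at $(\beta_0,g)$ if

$$s^{-1}(\hat\beta-\beta_n)\Rightarrow N(0,I^{-1})$$

whenever the data come from $(\beta_n,g_n)$ with $\beta_n-\beta_0=O(s)$ and $g_n\to g$ uniformly. The usual chi-squared ellipsoids, centered at such an estimator, have asymptotically correct coverage.

We call $(\beta_0,g)$ **confounded** if, for every $h\in R^p$, there are densities $g_n\to g$ uniformly such that the laws of the sample under $(\beta_0+sh,g_n)$ and $(\beta_0,g)$ have total variation distance tending to zero. In that case no estimator is nominal. Indeed, for every $M$, any estimator errs by more than $Ms$ with probability at least $1/2-o(1)$ at one of two such points.

Finally, $\Gamma$ has **moderate growth** if it lies in a closed complex analytic hypersurface $V\subset\mathbb C^d$ with

$$\operatorname{vol}_{2m}\big(V\cap\{|z|\le r\}\big)=O(r^{2m+2}).\tag{1.2}$$

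For an algebraic hypersurface this volume is $O(r^{2m})$. Under the assumptions above we prove the following.

1. Every model has a nominal estimator when $\log n\le c\sigma^{-2}$, where $c>0$ depends on the model.
2. Along any sequence with $\sigma^2\log n\to\infty$, some fixed model is confounded on a subsequence.
3. A nominal estimator exists along every sequence if and only if $\Gamma$ has moderate growth.
4. For the Gompertz model the transition occurs at $\log n=\sigma^{-6+o(1)}$.

ODR itself generally has a bias of order $\sigma^2$, which is negligible only when $n\sigma^2\to0$. Corrections of the leading term are given in [WolF82], [AmeF88] and [FazKZ04]. Corrections of any fixed order are developed for related problems in [EvdZ23] and [BonJW24]. A correction of fixed order allows $n$ to grow as a power of $1/\sigma$.

For fixed $\sigma$, Stefanski [Ste89] and Nakamura [Nak90] introduced corrected scores, and Stefanski recognized the role of entire functions in unbiased estimation. Root-$n$ estimators are known for quadrics [KukMV04], for certain entire or weighted regression functions [Tau01], [ButT08], and when a suitable efficient score is nondegenerate [TsiM04]. These are sufficient conditions, and Butucea and Taupin [ButT08] ask whether the root-$n$ rate is always available. Our first result applies the corrected score idea to polynomials of growing degree. We know of no published counterpart of the other three.

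Section 2 describes the estimators, Section 3 proves the first three results, and Section 4 gives examples and proves the fourth.

## 2. The Algorithm

Let $\Omega=K\times[\min f,\max f]$, with extrema over $K\times B$, and let $\rho(z)$ be the distance from $z\in\mathbb C^d$ to $\Omega$. Constants $c,C$ do not depend on $n$ or $\sigma$. Put

$$T\psi(z)=\mathbb E\,\psi(z+\sigma e),$$

and let $\mathcal H$ be the Hilbert space of real functions with norm

$$\|\psi\|^2=\sum_{a\in\{0,1,2,3\}^d}\int_{R^d}|\partial^a\psi|^2\,e^{-\rho^2/8\sigma^2}\,dz .$$

Write $\|\cdot\|_*$ for the dual norm.

**Proposition 2.1.** Let $\psi\in\mathcal H$ and $\mu\in\Omega$.

(a) The derivatives of $\psi$ and $T\psi$ through order two are bounded on $\Omega$ by $C\|\psi\|$, and $|\nabla T\psi-\nabla\psi|\le C\sigma\|\psi\|$ there.

(b) The variable $\psi(\mu+\sigma e)-T\psi(\mu)-\sigma\nabla\psi(\mu)^Te$ has mean zero and $L^2$ norm at most $C\sigma^2\|\psi\|$.

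(c) The random functional $\psi\mapsto\psi(\mu+\sigma e)-T\psi(\mu)$ has mean zero and expected squared dual norm at most $C\sigma^2$.

*Proof.* In one variable, Sobolev's inequality on the interval and the Cauchy–Schwarz inequality outside it give

$$h(t)^2\le Ce^{\rho(t)^2/4\sigma^2}\int(h^2+h'^2)\,e^{-\rho^2/8\sigma^2}.$$

Since $\Omega$ is a box, we may apply this in each coordinate to obtain

$$|\partial^a\psi(z)|\le C\|\psi\|\,e^{\rho(z)^2/8\sigma^2},\qquad a\in\{0,1,2\}^d.\tag{2.1}$$

On the segment from $\mu$ to $\mu+\sigma e$ we have $\rho\le\sigma|e|$. All three statements follow from Taylor's formula, because $\mathbb E(1+|e|^4)e^{|e|^2/4}<\infty$. ∎

Call a family of entire functions $F=F_n$, real on $R^d$, **tame** if for some fixed $C,r>0$,

$$|F(z)|\le C\exp\big((\rho(z)-r)_+^2/32\sigma^2\big),\qquad z\in\mathbb C^d.$$

Multiplication by a fixed polynomial preserves tameness, with $r$ halved. For $\rho\ge2r$ we have $(\rho-r)^2\ge c(1+|z|^2)$. Hence a sufficient condition for tameness is

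$$|F|\le C\ \text{ on }\{\rho\le2r\},\qquad |F(z)|\le Ce^{\kappa(1+|z|^2)}\ \text{ on }\mathbb C^d,\qquad \kappa\sigma^2\le c(r,\Omega).\tag{2.2}$$

The inversion formula in the next proposition is the one used for corrected scores [Ste89].

**Proposition 2.2.** If $F$ is tame, then $\psi(z)=\mathbb EF(z+i\sigma e)$ satisfies $T\psi=F$ and $\|\psi\|\le C$. We write $\psi=T^{-1}F$.

*Proof.* Cauchy's estimate gives $|\partial^aF|\le C_ae^{\rho^2/32\sigma^2}$. For real $z$ we have $\rho(z+i\sigma e)^2=\rho(z)^2+\sigma^2|e|^2$. Thus $\partial^a\psi$ obeys a bound of the same form on $R^d$, and $\|\psi\|\le C$. The symmetry of $e$ makes $\psi$ real. Finally $T\psi(z)=\mathbb EF(z+\sigma(e'+ie))=F(z)$ by the mean value property. ∎

Let $\Pi_k$ truncate the Chebyshev series on $K$ at degree $k$ in each variable.

**Proposition 2.3.** Let $h(x;\beta)$ be real analytic near $K\times B$. There are $c_1,c_2>0$ such that, uniformly in $\beta$, we have $|\Pi_kh-h|\le Ce^{-c_2k}$ on a complex neighborhood of $K$, and $\Pi_kh$ is tame for $k\le c_1\sigma^{-2}$.

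*Proof.* The series converges geometrically on a product of Bernstein ellipses. Bernstein's inequality for the growth of polynomials then gives $|\Pi_kh(x)|\le Ce^{Ck(1+|x|)}$. Now apply (2.2). ∎

For the first estimator, apply Proposition 2.3 to $f$, $u$, $uf$ and their first two $\beta$-derivatives. Take $k=\lceil(2/c_2)\log(1/s)\rceil$ and define

$$F_\beta(x,y)=y\,\Pi_ku(x;\beta)-\Pi_k(uf)(x;\beta),\qquad \Psi(\beta)=\frac1n\sum_{i=1}^nT^{-1}F_\beta(Z_i).\tag{2.3}$$

The data enter $\Psi$ through $2(k+1)^m$ sums, which cost $O(n\log^m(n/\sigma))$ operations. Subsequent iterations do not revisit the data.

**Proposition 2.4.** There is $c>0$ such that, if $\log n\le c\sigma^{-2}$, the following holds. With probability tending to one, Newton's method for $\Psi(\beta)=0$ converges quadratically from any consistent starting estimate. Its limit is nominal.

*Proof.* For small $c$ we eventually have $k\le c_1\sigma^{-2}$. Then $F_\beta$ and its first two $\beta$-derivatives are tame. Near $\Omega$ they differ from $u\cdot(y-f)$ and its corresponding derivatives by $O(s^2)$. On the graph, $u\cdot(y-f)$ vanishes, has Jacobian $u\nu^T$ in $z$, and has Jacobian $-u\nabla_\beta f^T$ in $\beta$. Proposition 2.1 and (2.1) therefore give

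$$\Psi(\beta_n)=\frac\sigma n\sum_i(u\nu^T)(\xi_i;\beta_0)\,e_i+o_P(s),\qquad \Psi'(\beta_n)=-I+o_P(1),\qquad \sup_B|\Psi''|=O_P(1).$$

By the Newton–Kantorovich theorem, the iteration converges quadratically to a root equal to $\beta_n+I^{-1}\Psi(\beta_n)+o_P(s)$. The summands $u\nu^Te_i$ have bounded fourth moments and covariance tending to $I$, so the central limit theorem applies. ∎

To go beyond this range we let the estimator search for its own estimating function. The **general estimator** has three steps. The first is a minimum distance fit, related to the moment projection of [WuY20]. The other two adapt Le Cam's discretized one-step method [Vaa98, Section 5.7].

**Step 1.** Minimize, over $\beta\in B$ and $t_1,\dots,t_n\in K$, the dual norm of

$$\psi\mapsto\frac1n\sum_i\big[\psi(Z_i)-T\psi(\gamma_\beta(t_i))\big].\tag{2.4}$$

These are the same unknowns as in ODR. Call the minimizing parameter $\tilde\beta$, and round it to a nearest point $b$ of a fixed maximal $s$-separated subset of $B$.

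**Step 2.** For $\beta'\in B$ and $\psi\in\mathcal H^p$ with Jacobian $D\psi$, put

$$\epsilon=\|D\psi\circ\gamma_b-(u\nu^T)(\cdot\,;b)\|_{L^2(K)}+(\sigma+|\beta'-b|)(1+\|\psi\|),$$

$$Q=\epsilon\Big(1+\frac{|\beta'-b|}s\Big)+\frac1s\sup_K|T\psi\circ\gamma_{\beta'}|.$$

Choose $(\beta',\psi)$ with $Q$ within $\sigma$ of its infimum. This choice depends on the data only through $b$.

**Step 3.** Let $X_i^K$ be the point of $K$ nearest $X_i$, and set

$$\hat I=\frac1n\sum_i(u\nabla_\beta f^T)(X_i^K;b),\qquad \hat\beta=\beta'+\hat I^{-1}\frac1n\sum_i\psi(Z_i).$$

If $\hat I$ is singular, take $\hat\beta=b$.

The general estimator needs no information about the complex continuation of $f$. We make no claim about its computational cost.

## 3. Local and Global Analysis

An **approximate equation** for $\Gamma$ is a tame family $P=P_n$ such that, uniformly on $K$,

$$P\circ\gamma_0=o(s),\qquad \partial_yP\circ\gamma_0\to w,\tag{3.1}$$

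where $w\ne0$ almost everywhere. Lemmas 3.1 and 3.2 show that the general estimator is nominal whenever an approximate equation exists. It is needed only at $\beta_0$. Lemma 3.3 gives a condition for confounding, and Lemma 3.4 connects both conditions with (1.2).

In the first two lemmas the data come from $(\beta_n,g_n)$ as in the definition of nominal, and $\mu_i=\gamma_{\beta_n}(\xi_i)$.

**Lemma 3.1.** If an approximate equation exists, then $\tilde\beta-\beta_0=O_P(s)$.

*Proof.* At $(\beta_n,\xi_1,\dots,\xi_n)$ the functional (2.4) is an average of independent mean zero elements of a Hilbert space. Its norm is $O_P(s)$ by Proposition 2.1(c), so the minimum is also $O_P(s)$. Let $\tilde G$ be the empirical distribution of the minimizing $t_i$. By Proposition 2.2, every tame $F$ satisfies

$$\int F\circ\gamma_{\tilde\beta}\,d\tilde G=\frac1n\sum_iF(\mu_i)+O_P(s).\tag{3.2}$$

Take $F$ to be a monomial. It follows that the image of $\tilde G$ under $\gamma_{\tilde\beta}$ converges weakly, in probability, to the image of $g\,dx$ under $\gamma_0$. The map from $(\beta,G)$ to the image measure is continuous on a compact space. By regularity, only $(\beta_0,g\,dx)$ has this limit as its image. Hence $(\tilde\beta,\tilde G)\to(\beta_0,g\,dx)$ in probability.

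The components of $wg\nabla_\beta f(\cdot\,;\beta_0)$ are linearly independent. So there is a vector $q(x)$ of $p$ polynomials for which $\int q\,w\,\nabla_\beta f^Tg\,dx$ is the identity. Put $F=qP$ in (3.2). The right side is $O_P(s)$. By (3.1) and Taylor's formula, the left side is

$$\tilde\beta-\beta_0+o_P(|\tilde\beta-\beta_0|)+o(s).$$

The lemma follows. ∎

**Lemma 3.2.** If an approximate equation exists, then the general estimator is nominal.

*Proof.* For each $M$, the number of grid points within $Ms$ of $\beta_0$ is bounded. By Lemma 3.1, it therefore suffices to prove

$$\hat\beta-\beta_n=I^{-1}\frac\sigma n\sum_i(u\nu^T)(\xi_i;\beta_0)\,e_i+o_P(s)\tag{3.3}$$

for every deterministic sequence $b=\beta_0+O(s)$.

We first show that $\inf Q\to0$. Since $P\circ\gamma_0$ tends to zero and has bounded second derivatives, its gradient tends to zero. Hence $\nabla P\circ\gamma_0\to w\nu$. Given $\eta>0$, choose a polynomial vector $q$ with $\|qw-u(\cdot\,;\beta_0)\|_{L^2(K)}\le\eta$. This is possible because $w$ is bounded and nonzero almost everywhere. The pair $\beta'=\beta_0$, $\psi=T^{-1}(qP)$ has bounded $\|\psi\|$ and gives $Q\le C\eta+o(1)$.

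Now let $(\beta',\psi)$ be the pair actually chosen, and put $\Delta=\beta_n-\beta'$. Since $Q\to0$,

$$\epsilon\to0,\qquad \epsilon|\Delta|=o(s),\qquad \sup_K|T\psi\circ\gamma_{\beta'}|=o(s).$$

Also $s\le\sigma\le\epsilon$. On the vertical segment from $\gamma_{\beta'}(x)$ to $\gamma_{\beta_n}(x)$, Proposition 2.1(a) shows that $DT\psi=D\psi(\gamma_b(x))+O(\epsilon)$. The signed length of this segment is $\nabla_\beta f(x;\beta_0)^T\Delta+O(\epsilon|\Delta|)$. The last column of $u\nu^T$ is $u$. Consequently

$$\big\|T\psi\circ\gamma_{\beta_n}-(u\nabla_\beta f^T)(\cdot\,;\beta_0)\,\Delta\big\|_{L^2(K)}=o(s).$$

Let $I_n$ be the average of $(u\nabla_\beta f^T)(\xi_i;\beta_0)$. Since the $g_n$ are bounded, Markov's inequality gives

$$\frac1n\sum_iT\psi(\mu_i)=I_n\Delta+o_P(s).$$

By Proposition 2.1, the independent variables $\psi(Z_i)-T\psi(\mu_i)-\sigma(u\nu^T)(\xi_i;\beta_0)e_i$ have mean zero and $L^2$ norm $O(\sigma\epsilon)$. Their average is $o_P(s)$. Finally $I_n\to I$ in probability and $\hat I-I_n=O_P(\sigma)$, so $(\hat I-I_n)\Delta=o_P(s)$. Substituting in Step 3 gives (3.3). ∎

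The next lemma uses the convex duality between estimation and testing (see [DonL91]). The bound (3.5) is a form of the chi-squared estimate for normal mixtures in [WuY20].

**Lemma 3.3.** Let $\theta=1/(8d)$. There is $C_0$, depending only on a bound $R$ for $|z|$ on $\Omega$, with the following property. Suppose that $\sigma^2\log n\to\infty$. Suppose also that, for large $n$, every entire $F$ with

$$|F(z)|\le\exp\big(C_0\sigma^{-2}(1+|z|^2)\big),\qquad \sup_K|F\circ\gamma_0|\le n^{-\theta}\tag{3.4}$$

satisfies $\sup_K|\partial_yF\circ\gamma_0|\le1$. Then $(\beta_0,g)$ is confounded.

*Proof.* Let $p_{\beta,g}$ be the density of one observation, and put $p_0=p_{\beta_0,g}$. Let $\bar\mu$ be its mean and $\phi$ the density of $\sigma e$. Jensen's inequality gives $p_0(z)\ge\phi(z-\bar\mu)e^{-R^2/2\sigma^2}$. If $\int\psi^2p_0\le1$, then $F=T\psi$ is entire, and the Cauchy–Schwarz inequality yields

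$$|F(z)|^2\le\int\frac{|\phi(z'-z)|^2}{p_0(z')}\,dz'\le\exp\Big(\frac{R^2/2+|z-\bar\mu|^2}{\sigma^2}\Big).\tag{3.5}$$

Choose $C_0$ so that the first bound in (3.4) holds for $F-a$ whenever $|a|\le\sup_\Omega|F|$. The derivatives of $F$ through order two are at most $e^{C/\sigma^2}=n^{o(1)}$ on $\Omega$.

Fix $h$ and put $\beta_n=\beta_0+sh$. Consider the functions $p_{\beta_n,g+\eta}/p_0-1$, where $\eta$ is continuous, $\int\eta=0$ and $|\eta|\le n^{-1/4}$. They form a convex subset of $L^2(p_0)$, whose distance from zero is

$$\sup_{\int\psi^2p_0\le1}\ \inf_\eta\ \Big[\int(F\circ\gamma_{\beta_n}-F\circ\gamma_0)\,g+\int(F\circ\gamma_{\beta_n})\,\eta\Big].\tag{3.6}$$

The first integral is at most $n^{-1/2+o(1)}$. Let $a$ be the Lebesgue mean of $F\circ\gamma_{\beta_n}$ on $K$, and put $\varphi=F\circ\gamma_{\beta_n}-a$. There are two cases.

If $\sup|\varphi|\ge n^{-\theta}/2$, take $\eta=-n^{-1/4}\varphi/\sup|\varphi|$. By the derivative bound, $|\varphi|$ is at least half its supremum on a set of measure at least $n^{-m\theta-o(1)}$. The second integral is then at most $-n^{-3/8-o(1)}$, and the bracket is negative.

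Otherwise $F-a$ satisfies (3.4), and we take $\eta=0$. By hypothesis and Taylor's formula, the bracket is at most $Cs+s^2n^{o(1)}=O(s)$.

Thus (3.6) is $O(s)$. Some $g_n=g+\eta$ therefore gives chi-squared divergence $O(s^2)=o(1/n)$ for one observation. For the whole sample the divergence is $(1+o(1/n))^n-1\to0$. ∎

We need two facts from [LelG86, Chapter 3].

- *Jensen's formula.* If $F(0)\ne0$, the mean of $\log|F|$ on the sphere of radius $r$ is $\log|F(0)|+c_m\int_0^rv(t)t^{-2m-1}dt$. Here $c_m>0$, and $v(t)$ is the volume, with multiplicity, of the zero set in $|z|\le t$.
- *Lelong's theorem* [Lel64]. A hypersurface satisfying (1.2) is the zero divisor of an entire function of order at most two.

Order two alone is not enough for us. We obtain finite type by a symmetrization that is classical in one variable.

**Lemma 3.4.** $\Gamma$ has moderate growth if and only if some entire $F\not\equiv0$ with $|F(z)|\le Ce^{A|z|^2}$ vanishes on $\Gamma$. In that case $F$ may be chosen real on $R^d$, with $\partial_yF\circ\gamma_0\ne0$ almost everywhere.

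*Proof.* Both conditions are invariant under translation, so we may place the origin off the hypersurface concerned. Given $F$, Jensen's formula at radius $2r$ yields (1.2) for its zero set.

Conversely, let $F_0$ be Lelong's function, with $F_0(0)=1$. The function

$$N(z)=\frac1{2\pi}\int_0^{2\pi}\log|F_0(e^{it}z)|\,dt$$

is nonnegative and plurisubharmonic, and its spherical means are $O(r^2)$. The submean inequality on the ball of radius $|z|$ about $z$ gives $N(z)\le C(1+|z|^2)$. For a unit vector $\zeta$, let $a_j$ be the zeros of $\lambda\mapsto F_0(\lambda\zeta)$. Since $F_0$ has no zeros near the origin, Jensen's formula in one variable shows that at most $Ct^2$ of the $a_j$ lie in $|\lambda|\le t$, uniformly in $\zeta$.

Put $F(z)=F_0(z)F_0(iz)F_0(-z)F_0(-iz)$. Then $F(\lambda\zeta)$ is an entire function of $\lambda^4$ of order at most $1/2$. By Hadamard's theorem it equals $\prod_j(1-\lambda^4/a_j^4)$. For $|\lambda|=r$, therefore,

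$$\log|F(\lambda\zeta)|\le\int_0^\infty Ct^2\,\frac{4r^4}{t(t^4+r^4)}\,dt=\pi Cr^2 .$$

For the last statement, return to the original coordinates. Take the real or the imaginary parts of the Taylor coefficients of $F$, whichever gives a nonzero function. Its $y$-derivatives cannot all vanish on $\Gamma$, since it would then vanish on $K\times\mathbb C$. If $\partial_y^jF$ is the first that does not, use $\partial_y^{j-1}F$. A nonzero analytic function on $K$ is nonzero almost everywhere. ∎

**Theorem 3.5.** Under the assumptions of Section 1, the following hold.

(a) There is $c>0$, depending only on the model, such that both estimators of Section 2 are nominal whenever $\log n\le c\sigma^{-2}$.

(b) For every sequence with $\sigma^2\log n\to\infty$, there is an analytic model $f=\beta+f_0(x)$ such that, along a subsequence, $(0,g)$ is confounded for every $g$.

(c) If $\Gamma$ has moderate growth, the general estimator is nominal along every sequence.

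(d) If $\Gamma$ does not have moderate growth, there is a finite function $n_0(\sigma)$ such that $(\beta_0,g)$ is confounded, for every $g$, along every sequence with $n\ge n_0(\sigma)$.

*Proof.* (a) The Newton estimator is covered by Proposition 2.4. With $k$ as in (2.3), the function $y-\Pi_kf(x;\beta_0)$ is an approximate equation, so Lemma 3.2 applies.

(b) Take $K=[-1/2,1/2]$, $B=[-1,1]$ and

$$f_0(x)=\sum_{j\ge1}2^{-j}x^{N_j}.$$

Then $\Omega\subset[-2,2]^2$, which fixes $C_0$. We choose the exponents $N_j$ and sample sizes $n_j$ inductively, with $N_j>\max(N_{j-1},n_{j-1})$.

At stage $j$, let $q$ be the sum of the earlier terms. Constants $C$ may depend on $j$ and $q$. We fix a large $\Lambda$, then take $n=n_j$ sufficiently large, and put $k=\sigma^{-2}$ and $N=N_j=\lceil\Lambda k\rceil$. The later terms will contribute at most $2^{-n}$ on $K$.

Let $F$ satisfy (3.4). The function $F(x,q(x)+2^{-j}x^N)$ is at most $e^{Ck}$ in modulus on the unit disc, and at most $2n^{-\theta}$ on $K$. By the two-constants theorem it is at most $e^{Ck}n^{-c}$ on $|x|=3/4$. For large $n$ this is less than $(3/4)^{2N}$, because $k=o(\log n)$.

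Put $A_0(x)=F(x,q(x))$ and $A_1(x)=\partial_yF(x,q(x))$. Taylor's formula in $y$ gives

$$|A_0+2^{-j}x^NA_1|\le e^{Ck}(3/4)^{2N}\quad\text{on }|x|=3/4 .$$

Also $|A_0|\le e^{Ck}$ on $|x|=2$. For $x\in K$, Cauchy's formula gives

$$2^{-j}A_1(x)=\frac1{2\pi i}\oint_{|t|=3/4}\frac{A_0+2^{-j}t^NA_1}{t^N(t-x)}\,dt-\frac1{2\pi i}\oint_{|t|=2}\frac{A_0}{t^N(t-x)}\,dt .$$

Since $|f_0-q|\le2^{-N}$ on $K$, it follows that $|\partial_yF\circ\gamma_0|\le e^{Ck}(3/4)^N$. Here $C$ does not depend on $\Lambda$, and $\Lambda\ge4C$ makes the bound at most one. Lemma 3.3 applies along $(n_j)$.

(c) The function of Lemma 3.4 is tame for small $\sigma$, by (2.2). It is an approximate equation for every $n$, so Lemma 3.2 applies.

(d) Fix $\sigma$. By Montel's theorem, the functions obeying the first bound in (3.4) form a compact family. Any limit, as $n\to\infty$, of functions obeying both bounds vanishes on $\Gamma$, and is zero by Lemma 3.4. Hence

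$$\sup\{|\partial_yF(z)|:\ z\in\Gamma,\ F\text{ satisfies (3.4)}\}\to0\qquad(n\to\infty).\tag{3.7}$$

Choose $n_0(\sigma)\ge\exp(\sigma^{-3})$ beyond which this supremum is at most one, and apply Lemma 3.3. ∎

The same criterion decides the question of [ButT08] for model (1.1) at small fixed noise.

**Corollary 3.6.** Let $\sigma$ be fixed. If $\Gamma$ has moderate growth and $\sigma$ is sufficiently small, then $\tilde\beta-\beta_0=O_P(n^{-1/2})$. If $\Gamma$ does not have moderate growth, then $(\beta_0,g)$ is confounded for every $\sigma\in(0,1]$.

*Proof.* Lemma 3.1 does not use $\sigma\to0$, which proves the first statement. For the second, use (3.7) in the second case of the proof of Lemma 3.3. The distance (3.6) becomes $o(s)=o(n^{-1/2})$. ∎

## 4. Examples

**Example 1.** The three test problems of [BogBS85] use rational functions, whose graphs are algebraic. Logistic curves, sums of exponentials and Gaussian peaks are quotients of entire functions bounded by $Ce^{A|x|^2}$. The logarithm satisfies $x-e^y=0$. By Lemma 3.4 all these graphs have moderate growth. For a regular parametrization on a box free of singularities, the nominal accuracy is therefore attainable however fast $n$ grows.

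**Example 2.** The Gompertz model is

$$f(x;\beta)=\beta_1\exp(-\beta_2e^{-\beta_3x}),\qquad B\subset(0,\infty)^3 .$$

Taking logarithms shows that it is regular. On the real line it resembles the logistic model, but its threshold is finite.

**Theorem 4.1.** Consider the Gompertz model at any interior $\beta_0$ and any $g$, and put $\ell=\log(1/\sigma)$.

(a) If $\log n\le\sigma^{-6}\ell^{-16}$, the general estimator is nominal.

(b) If $\log n\ge\sigma^{-6}\ell^{11}$, then $(\beta_0,g)$ is confounded.

The proof of (a) uses Hermite's contour integral for approximating exponentials, with specially distributed nodes. For related estimates of polynomials on transcendental curves see [ComP07]. In both parts, $\beta_1,\beta_2,\beta_3$ are the components of $\beta_0$. We put $t=\beta_2e^{-\beta_3x}$ and $v=y/\beta_1$, so that the curve is $v=e^{-t}$.

*Proof of (a).* We construct an approximate equation. Let

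$$k=\lfloor\sigma^{-2}\ell^{-5}\rfloor,\quad M=k^2,\quad N=k^3,\quad L=\log^2k,\quad D=kL\log k,\quad J=\lceil D\log k\rceil .$$

*The nodes.* For $0\le i\le N$ put

$$\alpha_i=\frac{i\max(i,M)}{NL},\qquad \lambda_i=\lfloor\alpha_i\rfloor,\qquad U(\alpha)=\sum_{i=0}^N\log(1+|\alpha-\alpha_i|).$$

Consecutive $\alpha_i$ are between $1/(kL)$ and $2/L$ apart. Summing harmonic series gives, for real $\alpha$,

$$\sum_i\frac1{1+|\alpha-\alpha_i|}=O(D),\qquad U(\alpha_j)=\sum_{i\ne j}\log|\alpha_j-\alpha_i|+O(D).\tag{4.1}$$

In particular, $U$ has Lipschitz constant $O(D)$. For $j\ge M$, direct calculation gives

$$\prod_{i\ne j}|\alpha_j-\alpha_i|=\frac{(N-j)!\,(N+j)!}{2(NL)^N}\prod_{i<M}\frac{j^2-iM}{j^2-i^2}.\tag{4.2}$$

The last product is at most one and increases with $j$. When $j$ increases by one, the factorial term is multiplied by

$$\frac{N+j+1}{N-j}\ge e^{(2j+1)/2N}.$$

So (4.2) is at least $e^{L(\alpha_j-\alpha_M)/2}$ times its value at $j=M$. That value is at most $(2N)!/(NL)^N\le(4/L)^NN!$.

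Let $l_0$ minimize $U$ over the integers in $[0,k]$. Since $\alpha_M=k/L$, these estimates and (4.1) give

$$e^{U(l_0)}\le(4/L)^NN!\,e^{CD},\qquad U(l)\ge U(l_0)+\tfrac12Ll-CD\tag{4.3}$$

for all integers $l\in[0,\alpha_N]$. For $l\le k$ the second bound follows from minimality and $Lk\le D$.

*The interpolation formula.* Put

$$W(\lambda)=(\lambda-l_0)^J\prod_{i:\,|\lambda_i-l_0|\ge3}(\lambda-\lambda_i).$$

Only $O(kL)$ nodes are omitted, so $N\le\deg W\le2N$. Each node has multiplicity at most $J$. Integrating around all the poles, define

$$\frac1{2\pi i}\oint\frac{W(l_0+1)\,e^{-\lambda t}}{W(\lambda)(\lambda-l_0-1)}\,d\lambda=\sum_lA_l(t)e^{-lt},\qquad \Phi(t,v)=\sum_lA_l(t)v^l,$$

where $A_l(t)e^{-lt}$ is the residue at $l$. The $A_l$ are real polynomials of degree less than $J$, and $A_{l_0+1}=1$.

By (4.1), $|W(l_0+1)|\le e^{U(l_0)+CD}$. Now take a node $l$ with $|l-l_0|\ge3$. On the circle $|\lambda-l|=1/2$,

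$$\log|\lambda-\lambda_i|\ge\log(1+|l-\alpha_i|)-\frac C{1+|l-\alpha_i|}.$$

The omitted nodes contribute $O(D)$ to $U(l)$, so $|W(\lambda)|\ge(5/2)^Je^{U(l)-CD}$ on this circle. Using (4.3) and $D=o(J)$, we obtain

$$|A_l(t)|\le2^{-J}e^{-Ll/2}e^{|t|/2},\qquad l\ne l_0,\ l_0+1.\tag{4.4}$$

The whole integral is $W(l_0+1)$ times a divided difference of $\lambda\mapsto e^{-\lambda t}$, of order $\deg W$, at nonnegative nodes. For bounded $t$ with $\operatorname{Re}t\ge0$, the Hermite–Genocchi formula and (4.3) give

$$|\Phi(t,e^{-t})|\le|W(l_0+1)|\,\frac{C^{2N}}{N!}\le e^{-N}.\tag{4.5}$$

Solving for $A_{l_0}$ and using (4.4), we find $A_{l_0}(t)=-e^{-t}+O(e^{Ck}2^{-J})$. For such $t$ and bounded $v$, therefore,

$$\Phi(t,v)=v^{l_0}(v-e^{-t})+O(e^{Ck}2^{-J}).$$

*The approximate equation.* On $\Omega$, the variable $v$ ranges over a compact interval of positive numbers. Let $S(v)$ be the Taylor polynomial of $v^{-l_0}$ at the right endpoint, with degree a sufficiently large multiple of $k$. On a fixed complex neighborhood of the interval, $|S|\le e^{Ck}$ and $|v^{l_0}S-1|\le e^{-k}$.

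Put $P(x,y)=\beta_1S(v)\Phi(t,v)$. It is entire and real on $R^2$. For a small fixed $r$,

$$P=y-f(x;\beta_0)+o(1)\quad\text{on }\{\rho\le2r\}.$$

Thus $\partial_yP\circ\gamma_0\to1$. By (4.5) and the assumption on $n$, we have $|P\circ\gamma_0|\le e^{Ck-N}=o(s)$.

It remains to check tameness. Each $A_l$ has degree less than $J$. On a fixed disc in $\operatorname{Re}t>0$ it is bounded by $e^{CJ-Ll/2}$. Since $|t|\le e^{C(1+|x|)}$, it follows that

$$|A_l(t)|\le e^{-Ll/2}e^{CJ(1+|x|)}$$

everywhere. For $l\le k^3$ we have $|v|^l\le l!\,e^{|v|}\le k^{3l}e^{|v|}$, so $\sum_le^{-Ll/2}|v|^l\le Ce^{|v|}$. Hence $|P(z)|\le e^{CJ(1+|z|)}$. Since $J\sigma^2\to0$, condition (2.2) holds, and Lemma 3.2 proves (a). ∎

*Proof of (b).* Now let $k=\sigma^{-2}$ and $J=\lceil k\log^3k\rceil$, and let $F$ satisfy (3.4). Let $[t_-,t_+]$ be the range of $t$ on $K$, and put $x(t)=-\beta_3^{-1}\log(t/\beta_2)$. For large $C$, the function

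$$\varphi(t)=F\big(x(t),\beta_1e^{-t}\big)\exp\big(-Ck\log^2(t+10)\big)$$

is holomorphic and bounded by one on $\operatorname{Re}t\ge t_-/2$. It is at most $n^{-\theta}$ in modulus on $[t_-,t_+]$. The Green potential

$$G(t)=\int_{t_-}^{t_+}\log\Big|\frac{t+\tau-t_-}{t-\tau}\Big|\,d\tau$$

is bounded and continuous on this half-plane and harmonic off the interval. It vanishes on the boundary and at infinity. The maximum principle gives $\log|\varphi|\le-c\,G\log n$. For $t_0\in[t_-,t_+]$ and real $\omega$, we have $G(t_0+i\omega)\ge c/(1+\omega^2)$.

Fix such a $t_0$. Put $y_0=\beta_1e^{-t_0}$, and $x_j=x(t_0+2\pi ij)$ for $J\le j\le2J$. All the points $(x_j,y_0)$ lie on the complex curve, so

$$\log|F(x_j,y_0)|\le Ck\log^2J-cJ^{-2}\log n .$$

The $x_j$ are at least $c/J$ apart. Together with $K$, they lie in a disc about zero of radius $R_1=C\log J$. Interpolate $F(\cdot\,,y_0)$ at these points, and estimate the remainder by Hermite's formula on the circle of radius $5R_1$. For $x\in K$ this gives

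$$|F(x,y_0)|\le(CJ\log J)^{J+1}\max_j|F(x_j,y_0)|+C\,2^{-J}e^{Ck\log^2J}.$$

Here $k\log^2J=o(J)$, and $J^3\log J=o(\log n)$ by assumption. Hence $|F|\le e^{-J/2}$ on the whole rectangle $K\times f(K;\beta_0)$.

On this rectangle $|\partial_y^2F|\le e^{Ck}$. A difference quotient with step $e^{-J/4}$ now gives $|\partial_yF|\le e^{Ck-J/4}\le1$. Lemma 3.3 proves (b). ∎

Our results concern known normal errors, and we have not tested the estimators numerically. We also do not know whether, for the general estimator and a fixed model, the constant in Theorem 3.5(a) can be taken arbitrarily large.
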